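# Optimal dimension-free stability of weight-free models for strongly monotone affine vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust weighted model of [Y. Zhao, Z. Y. Peng, Y. B. Zhao, J. Nonlinear Sci. Appl., **10** (2017), 5825–5833] assigns a point to a vector variational inequality without asking for weights, but this point need not solve the inequality. We determine how stable a model can be if it returns one true solution and is weight-free, that is, unaffected by reordering or repeating criteria. For bounded, strongly monotone affine criteria with condition number $\kappa>1$, the supremum of the Hölder exponents attainable uniformly in the dimension and the number of criteria is
$$\gamma_\kappa=\frac1\pi\arcsin\tanh\frac{\pi}{2\sqrt{\kappa^2-1}}.$$
This is strictly below the exponent $1/2$ available in strongly convex multiobjective optimization, and it is asymptotic to $1/(2\kappa)$. For nonlinear criteria we obtain the order $1/\kappa$. For expected value models with affine data and bounded noise, the critical power of the accuracy in a dimension-free exponential convergence rate is $2/\gamma_\kappa\sim4\kappa$, whatever the estimator.

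*Keywords:* Vector variational inequalities, robust weighted model, Hölder selection, exponential convergence, lower bound.

*2020 MSC:* 90C33, 90C31, 90C15, 54C65.

## 1. Introduction

Vector variational inequalities (VVI) go back to Giannessi [7]. Their solutions are those of the scalar variational inequalities (VI) obtained by weighting the criteria [11]. To single out one solution, a decision maker therefore usually has to supply weights.

For multiobjective optimization, Hu and Mehrotra [10] avoid this choice by minimizing the worst weighted sum. Zhao, Peng and Zhao [19] carried the idea over to deterministic and stochastic VVI by minimizing the worst weighted expected residual; see [4, 5, 20] for related residual models. Under second order growth, their Theorem 3.6 bounds the probability of an error $\varepsilon$ after $N$ samples by $C_1(\varepsilon)e^{-N\beta_1(\varepsilon)}$. For bounded data, $\beta_1(\varepsilon)$ can be taken of order $\varepsilon^4$. The fourth power reflects Hölder stability with exponent $1/2$.

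One property is lost in the passage from [10] to [19]. The robust point of a multiobjective problem is weakly Pareto optimal, whereas the robust point of a VVI need not solve it (Example 2.3). It is natural to look for a better model that is still weight-free and $1/2$-Hölder, but always returns a solution.

Earlier stability results do not decide whether there is one. Lee et al. [11] treat the whole solution set of a strongly monotone VVI. Svaiter [17] obtains the sharp exponent $1/2$ for the multiobjective steepest descent direction. For criteria $x-a_j$, the question is how to select a point of a convex set, continuously in the Hausdorff metric. There, dimension-free Lipschitz selection is impossible [12, 15], and the Chebyshev center has exponent $1/2$; see [13] for related thresholds in Hölder extension. Lipschitz selection is possible with a constant depending on the dimension of the sets [16]. The issue is thus uniformity in the size of the problem.

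We show that no such model exists with dimension-free constants, for any condition number $\kappa>1$, and we find exactly what can be achieved for affine criteria. Section 3 rules out every exponent above $\gamma_\kappa$. Section 4 attains every exponent below it, and gives a slightly smaller range for nonlinear criteria. Section 5 derives the corresponding exponential convergence rates for expected value models. To our knowledge, neither an obstruction below $1/2$ nor a sharp exponent was known for this problem.

Our counterexamples have very large dimension and very many criteria. Our models come from an existence argument, with no claim of efficient computability.

## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\mathbb B^n$ for the closed unit ball. The set $S\subset\mathbb B^n$ is nonempty, closed and convex. For $G:\mathbb B^n\to\mathbb R^n$, put $\|G\|_\infty:=\sup_{x\in\mathbb B^n}\|G(x)\|$.

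Fix $\kappa\ge1$ and put $\tau:=\sqrt{\kappa^2-1}$. Let $\mathcal M_\kappa$ be the class of maps $G$ with $\|G(0)\|\le1$ and
$$(x-y)^T(G(x)-G(y))\ge\|x-y\|^2,\qquad \|G(x)-G(y)\|\le\kappa\|x-y\|\qquad(x,y\in\mathbb B^n).$$
Let $\mathcal A_\kappa$ consist of its affine members. Both classes are convex and have diameter at most $2\kappa+2$.

For $G\in\mathcal M_\kappa$, there is a unique point $x_S(G)\in S$ satisfying the VI
$$(y-x_S(G))^TG(x_S(G))\ge0,\qquad\forall y\in S.$$
Strong monotonicity gives $\|x_S(G)-x_S(G')\|\le\|G-G'\|_\infty$.

For $F=(F_1,\dots,F_m)\in\mathcal M_\kappa^m$, the VVI asks for $x\in S$ with
$$\big((y-x)^TF_1(x),\dots,(y-x)^TF_m(x)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in S.$$
Its solution set $\operatorname{Sol}(F,S)$ is described by scalarization.

**Theorem 2.1** ([11, Theorem 2.1]). *One has $\operatorname{Sol}(F,S)=\{x_S(G):G\in\operatorname{conv}\{F_1,\dots,F_m\}\}$.*

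**Definition 2.2.** A *model* on a class $\mathcal C$ assigns a point $\Psi(F,S)\in S$ to every $n$, $m$, $S$ and $F\in\mathcal C^m$. It is

* *exact* if always $\Psi(F,S)\in\operatorname{Sol}(F,S)$;
* *weight-free* if it depends on $F$ only through the set $\{F_1,\dots,F_m\}$;
* *$\gamma$-stable*, where $\gamma>0$, if there is a constant $C$ independent of $n,m,S$ such that
$$\|\Psi(F,S)-\Psi(F',S)\|\le C\max_j\|F_j-F_j'\|_\infty^\gamma,\qquad\forall F,F'\in\mathcal C^m.$$

The second condition is a form of independence of clones [18]. Without it, the positions or multiplicities of the criteria act as weights. The next example compares three models.

**Example 2.3.** (a) The model $x_S(\frac1m\sum_jF_j)$ is exact and $1$-stable, but not weight-free.

(b) Suppose that $F_j=\nabla f_j\in\mathcal M_\kappa$ with $f_j(0)=0$. Following [10], minimize $\max_jf_j$ over $S$. This model is weight-free, and it is exact by the minimax theorem. It is $1/2$-stable, because the objective is $1$-strongly convex and changes by at most $\delta$ when the criteria do.

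(c) For deterministic data and regularization parameter $1$, the model of [19] minimizes
$$\theta(x):=\max_{G\in\operatorname{conv}\{F_j\}}\ \max_{y\in S}\Big\{(x-y)^TG(x)-\tfrac12\|x-y\|^2\Big\}.$$
On $\mathcal A_\kappa$, the function $\theta$ is $1$-strongly convex and changes by at most $2\delta$ when the criteria change by $\delta$. So this model is weight-free and $1/2$-stable.

It is not exact when $\kappa>1$. Take $S=\mathbb B^2$ and $0<\|a\|<1/\kappa$, let $\perp$ denote rotation through a right angle, and set
$$F_1(x)=(x-a)+\tau(x-a)^\perp,\qquad F_2(x)=(x+a)-\tau(x+a)^\perp.$$
Near the origin, $\theta(x)=\frac{\kappa^2}{2}\max\{\|x-a\|^2,\|x+a\|^2\}$, so the minimizer is $0$. However, $G(0)^Ta^\perp=-\tau\|a\|^2\ne0$ for every $G\in\operatorname{conv}\{F_1,F_2\}$. Hence $0\notin\operatorname{Sol}(F,S)$.

The exponent of interest is
$$\gamma_\kappa:=\frac1\pi\arcsin\tanh\frac{\pi}{2\tau}\quad(\kappa>1),\qquad\gamma_1:=\frac12 .$$
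It enters both proofs through the function
$$\Delta(\gamma):=1-\frac{2\tau}{\pi}\operatorname{artanh}(\sin\pi\gamma),\qquad 0<\gamma<\tfrac12,$$
which is positive for $\gamma<\gamma_\kappa$ and negative for $\gamma>\gamma_\kappa$.

We use two classical integrals:
$$\int_{\mathbb R}\frac{e^{-\mathrm i\zeta\sigma}}{\cosh(\sigma/2)}\,d\sigma=\frac{2\pi}{\cosh\pi\zeta}\qquad(|\operatorname{Im}\zeta|<\tfrac12),\tag{2.1}$$
$$z^\beta=c_\beta\int_0^\infty(1-e^{-tz})\,t^{-1-\beta}\,dt\qquad(\operatorname{Re}z\ge0,\ 0<\beta<1),\tag{2.2}$$
where $c_\beta=\beta/\Gamma(1-\beta)$.

We also use two matrix facts [3]. By Schur's theorem, the entrywise product satisfies $\|H\circ K\|\le\|H\|$ if $K$ is a Gram matrix of unit vectors. By the Löwner–Heinz theorem, $A\succeq B\succeq0$ implies $A^\beta\succeq B^\beta$ for $0<\beta<1$.

## 3. A lower bound for exact weight-free models

We first reduce stability to a decay estimate for a linear system. Fix $h>0$ and an integer $J\ge0$. For $0\le i,j\le J$, put
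$$s_i:=e^{hi},\qquad K_{ij}:=\frac{2\sqrt{s_is_j}}{s_i+s_j}=\frac1{\cosh(h(i-j)/2)},\qquad 
H_{ij}:=\begin{cases}-\dfrac{2}{\pi(i-j)},&i-j\text{ odd},\\[4pt]0,&i-j\text{ even}.\end{cases}$$
The matrix $K$ is the Gram matrix of the unit vectors $\sqrt{2s_i}\,e^{-s_it}$ in $L^2(0,\infty)$. The matrix $H$ is skew-symmetric. It is a section of the Toeplitz operator with symbol $-\mathrm i\operatorname{sgn}\vartheta$ on $(-\pi,\pi)$, so $\|H\|\le1$.

The matrix $T:=I+\tau H\circ K$ is the identity plus a skew-symmetric matrix, so $\|T^{-1}\|\le1$. Define $\psi^J:=T^{-1}e_0$, where $e_0=(1,0,\dots,0)^T$.

**Lemma 3.1.** *Suppose that an exact weight-free model on $\mathcal A_\kappa$ is $\gamma$-stable on the problems with $S=\mathbb B^n$. Then there is a constant $C$ such that, for all $h$, all $0\le i\le J$ and all integers $R\ge2$,*
$$\sqrt{1-e^{-2s_i/R}}\;|\psi^J_i|\le CR^{-\gamma}.\tag{3.1}$$

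*Proof.* We attach a VVI to each vertex of a graph that is locally a tree, in such a way that adjacent problems are close.

*Step 1: the graph.* Fix $D\ge3$. By [6], there is a finite $D$-regular graph $(V,E)$ with no cycle of length at most $10R$. We pass to a cover of the kind used in [1, 14]. Its vertex set is $X:=V\times\{0,1\}^E$. The vertex $(v,a)$ is adjacent to $(v',a')$ when $vv'\in E$ and $a,a'$ differ exactly in the coordinate $vv'$.

The graph $X$ is $D$-regular. A non-backtracking path of length $l\le10R$ changes $l$ distinct coordinates. Hence such a path is a shortest path, and $X$ has no cycle of length at most $10R$. Moreover, the graph distance $d$ equals the Hamming distance of the second components whenever $d\le10R$.

Put $q_i:=e^{-s_i/R}$ and $Q:=\operatorname{diag}(q_0,\dots,q_J)$. The kernel $q_i^{\text{Hamming distance}}$ is positive semidefinite, being a tensor product of positive definite $2\times2$ matrices. So for some $n$ there are linear isometries $U_u:\mathbb R^{J+1}\to\mathbb R^n$, $u\in X$, with
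$$U_u^TU_v=Q^{d(u,v)}\qquad\text{if }d(u,v)\le10R.$$

Regard the ball of radius $3R$ about $o\in X$ as a tree rooted at $o$. For a vertex $z\ne o$ of this tree, with parent $z^-$, define $W^o_z$ by
$$U_z=U_{z^-}Q+W^o_z(I-Q^2)^{1/2}.\tag{3.2}$$
If a vertex $v$ of the tree is neither $z$ nor a descendant of $z$, then $d(v,z)=d(v,z^-)+1$, so $U_v^TW_z^o=0$. Also $U_z^TW_z^o=(I-Q^2)^{1/2}$. It follows that $U_o$ and the maps $W^o_z$ are isometries with mutually orthogonal ranges.

*Step 2: the criteria.* The matrix
$$K'_{ij}:=\frac{K_{ij}(1-q_iq_j)}{\sqrt{(1-q_i^2)(1-q_j^2)}}$$
is the Gram matrix of the functions $e^{-s_it}$ normalized in $L^2(0,1/R)$. By Schur's theorem, the block diagonal operator
$$Z_o:=U_o(H\circ K)U_o^T+\sum_{1\le d(o,z)\le R}W^o_z(H\circ K')(W^o_z)^T$$
has norm at most one. It is skew-symmetric, and therefore
$$F^o(x):=x+\tau Z_ox-U_oe_0$$
belongs to $\mathcal A_\kappa$. The definition of $K'$ gives
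$$Q(H\circ K)Q+(I-Q^2)^{1/2}(H\circ K')(I-Q^2)^{1/2}=H\circ K .$$
By (3.2) and induction on $d(o,u)$, we obtain
$$U_u^TZ_oU_u=H\circ K\qquad\text{if }d(o,u)\le R.\tag{3.3}$$

*Step 3: the problems.* Let $\mathcal P_u$ be the convex set of probability vectors $\lambda$ supported on $\{o:d(u,o)<R\}$ that satisfy
$$g_u(\lambda):=\sum_{o:\,d(u,o)<R}\frac{\lambda_o}{R-d(u,o)}\le\frac2R .$$
It contains the point mass at $u$.

Let $v$ be adjacent to $u$, and let $\lambda\in\mathcal P_u$. From each $o$, move the mass $\lambda_o/(R-d(u,o))$ to $v$. Since $R-d(v,o)\ge R-d(u,o)-1$, the new vector is supported on $\{o:d(v,o)<R\}$ and has $g_v\le2/R+2/R^2$. Next move a fraction $2/R$ of all the mass to $v$. Then
$$g_v\le\Big(1-\frac2R\Big)\Big(\frac2R+\frac2{R^2}\Big)+\frac2{R^2}\le\frac2R .$$
Thus we reach $\mathcal P_v$ by moving mass at most $4/R$.

Let $\mathcal F_u$ be a finite $1/R$-net, in $\|\cdot\|_\infty$, contained in the compact set $\{\sum_o\lambda_oF^o:\lambda\in\mathcal P_u\}$. Put $y_u:=\Psi(\mathcal F_u,\mathbb B^n)$, which is well defined because the model is weight-free.

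For adjacent $u,v$, the Hausdorff distance between $\mathcal F_u$ and $\mathcal F_v$ is at most $(8\kappa+9)/R$. With repetitions, the two sets can be listed as tuples of equal length whose corresponding entries are this close. Hence
$$\|y_u-y_v\|\le C_0R^{-\gamma},\tag{3.4}$$
where $C_0$ does not depend on $h,J,R,D$.

By exactness, $y_u$ solves the VI for $\sum_o\lambda_oF^o$ with some $\lambda\in\mathcal P_u$. The zero of this affine map has norm at most one, so it equals $y_u$. That is,
$$\Big(I+\tau\sum_o\lambda_oZ_o\Big)y_u=\sum_o\lambda_oU_oe_0 .\tag{3.5}$$

*Step 4: stability forces some $y_u$ close to the range of $U_u$.* By (3.5), $y_u$ lies in the span of the ranges of the $U_z$ with $d(u,z)<2R$. So it has an orthogonal decomposition
$$y_u=U_u\psi_u+\sum_{v\sim u}y_{uv}.$$
Here $y_{uv}$ lies in the span of the ranges of those $W^u_z$, $d(u,z)<2R$, for which $z$ is $v$ or a descendant of $v$. We have $\sum_{v\sim u}\|y_{uv}\|^2\le1$ for every $u$. Averaging over the edges of the finite graph $X$ gives an edge $uv$ with
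$$\|y_{uv}\|^2+\|y_{vu}\|^2\le2/D .$$

Root the tree at $v$. Let $P$ be the orthogonal projection onto the span of the ranges of the $W^v_z$, where $z$ is $u$ or a descendant of $u$. Then $Py_v=y_{vu}$. Proper descendants of $u$ have the same parent for the roots $u$ and $v$, so (3.2) gives
$$P(y_u-y_{uv})=W^v_u(I-Q^2)^{1/2}\psi_u+\sum_{w\sim u,\ w\ne v}y_{uw}.$$
The terms on the right are orthogonal. By (3.4), the left side has norm at most
$$\|y_u-y_v\|+\|y_{vu}\|+\|y_{uv}\|\le\epsilon:=C_0R^{-\gamma}+2/\sqrt D .$$
Consequently,
$$\|(I-Q^2)^{1/2}\psi_u\|\le\epsilon,\qquad\|y_u-U_u\psi_u\|\le2\epsilon .$$

Apply $U_u^T$ to (3.5) and use (3.3). This gives $\|T\psi_u-ce_0\|\le2\kappa\epsilon$, where $c=\sum_o\lambda_oe^{-d(u,o)/R}\ge e^{-1}$. Hence $\|\psi_u-c\psi^J\|\le2\kappa\epsilon$, and
$$\|(I-Q^2)^{1/2}\psi^J\|\le e(2\kappa+1)\epsilon .$$
The left side does not depend on $D$. Letting $D\to\infty$ proves (3.1). □

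The lower bound now follows by locating a zero of the symbol of $T$.

**Theorem 3.2.** *Let $\kappa\ge1$ and $\gamma>\gamma_\kappa$. No exact weight-free model on $\mathcal A_\kappa$ is $\gamma$-stable, even on the problems with $S=\mathbb B^n$.*

*Proof.* Suppose that there is such a model. For $J=0$ we have $\psi^0=1$, and letting $R\to\infty$ in (3.1) gives $\gamma\le1/2$. This settles $\kappa=1$.

Let $\kappa>1$ and choose $\beta\in(\gamma_\kappa,\gamma)$. Write $T_{ij}=t_{i-j}$. The sequence $(t_k)_{k\in\mathbb Z}$ does not depend on $J$. It satisfies $t_0=1$ and $t_{-k}=-t_k$ for $k\ne0$. The series $t(z):=\sum_kt_kz^k$ converges absolutely for $e^{-h/2}<|z|<e^{h/2}$. We have $t(1)=1$ and
$$t(e^{\beta h})=1-\frac{4\tau}{\pi}\sum_{k\ge1\text{ odd}}\frac{\sinh(\beta hk)}{k\cosh(hk/2)}\ \xrightarrow[h\to0]{}\ 1-\frac{2\tau}\pi\int_0^\infty\frac{\sinh\beta\sigma}{\sigma\cosh(\sigma/2)}\,d\sigma .$$
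By (2.1), the integral has derivative $\pi/\cos\pi\beta$ in $\beta$, so it equals $\operatorname{artanh}(\sin\pi\beta)$. The limit is therefore $\Delta(\beta)<0$. Fix $h$ so small that $t(e^{\beta h})<0$. Then $t(z_0)=0$ for some $z_0\in(1,e^{\beta h})$.

Taking $R=\lceil s_i\rceil+1\in[s_i,3s_i]$ in (3.1) gives $|\psi_i^J|\le C'e^{-\gamma hi}$, uniformly in $J$. Along a subsequence, $\psi^J$ converges coordinatewise to a sequence $\psi$ with the same bound. Extend $\psi$ by zero to negative indices, and let $g:=t*\psi$ be the convolution. Dominated convergence gives $g_0=1$ and $g_i=0$ for $i>0$. Since $z_0<e^{\gamma h}$, absolute convergence yields
$$\sum_{k\le0}g_kz_0^k=t(z_0)\sum_{j\ge0}\psi_jz_0^j=0 .$$

Put $\chi_i:=\sum_{j\le i}\psi_jz_0^{j-i}$. This is a nonzero summable sequence supported on $i\ge0$. For every $i\ge0$,
$$(t*\chi)_i=z_0^{-i}\sum_{k\le i}g_kz_0^k=0 .$$
Thus $0=\sum_i\chi_i(t*\chi)_i=\sum_i\chi_i^2$, a contradiction. □

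## 4. Exact weight-free models with optimal stability

Fix $n$, $S$ and a class $\mathcal C\in\{\mathcal A_\kappa,\mathcal M_\kappa\}$. A *polytope* will mean the convex hull of finitely many members of $\mathcal C$. Let $d_H$ be the Hausdorff distance induced by $\|\cdot\|_\infty$. We first select solutions that are stable on average along a reversible Markov chain of polytopes. The use of such chains to control maps on metric spaces originates with Ball [2]. In this section, $C$ denotes constants that depend only on $\kappa$ and the exponents involved.

Let $X$ be a finite set of polytopes. Let $\nu$ be a positive probability vector on $X$, and let $r(u,v)\ge0$ be rates with $r(u,u)=0$ and
$$\nu(u)r(u,v)=\nu(v)r(v,u),\qquad\sum_vr(u,v)\,d_H(u,v)\le1 .\tag{4.1}$$
Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$, also for vector-valued functions. Put
$$\nabla_{uv}f:=f(u)-f(v),\qquad Af(u):=\sum_vr(u,v)\nabla_{uv}f .$$
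Then $A$ is self-adjoint, $e^{-tA}$ is a stochastic matrix, and $\langle f,Af\rangle=\frac12\sum_{u,v}\nu(u)r(u,v)\|\nabla_{uv}f\|^2$.

Let $\Lambda_u$ be the simplex of weights on the vertices of $u$, and let $\Phi_u:\Lambda_u\to u$ form the weighted sum. Choose a point $\lambda^0_u\in\Lambda_u$. By approximating each vertex of $v$ with a point of $u$, choose affine maps $\Pi_{vu}:\Lambda_v\to\Lambda_u$ such that
$$\|\Phi_u\Pi_{vu}\lambda-\Phi_v\lambda\|_\infty\le d_H(u,v),\qquad\forall\lambda\in\Lambda_v .$$
These choices are made independently of $\nu$ and $r$. The system
$$\lambda_u=\frac{\lambda_u^0+\sum_vr(u,v)\Pi_{vu}\lambda_v}{1+\sum_vr(u,v)},\qquad u\in X,\tag{4.2}$$
is the fixed point equation of a contraction for the metric $\max_u\|\lambda_u-\lambda'_u\|_1$. It has a unique solution, which depends continuously on $r$. Define
$$G_u:=\Phi_u\lambda_u\in u,\qquad y(u):=x_S(G_u).$$
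Applying $\Phi_u$ to (4.2) gives
$$\|(AG)(u)\|_\infty=\Big\|\Phi_u\lambda_u^0-G_u+\sum_vr(u,v)(\Phi_u\Pi_{vu}\lambda_v-G_v)\Big\|_\infty\le2\kappa+3 .\tag{4.3}$$

**Lemma 4.1.** *If $\mathcal C=\mathcal A_\kappa$ and $0<\gamma<\gamma_\kappa$, then $\langle y,A^{2\gamma}y\rangle\le C$.*

*Proof.* Write $G_u(x)=M_ux+b_u$. By (4.3), $AM$ and $Ab$ are bounded by $C$ at every point. Put
$$B:=I+A,\qquad f:=B^{2\gamma}y,\qquad\mathcal E:=\langle y,f\rangle .$$
It suffices to bound $\mathcal E$.

By (2.2),
$$f-y=c_{2\gamma}\int_0^\infty e^{-t}(y-e^{-tA}y)\,t^{-1-2\gamma}\,dt .$$
So $f(u)-y(u)$ is a nonnegative combination of the vectors $y(u)-y(v)$. The VI for $y(u)$ then gives $\langle My+b,f-y\rangle\le0$. Also $|\langle b,f\rangle|=|\langle Bb,B^{2\gamma-1}y\rangle|\le C$, because $2\gamma<1$ and $\|y(u)\|\le1$. Hence
$$\langle My,f\rangle\le C.\tag{4.4}$$

We now bound the same quantity from below. Let $\varphi_i$ be a real orthonormal eigenbasis of $B$, with eigenvalues $s_i\ge1$, and write $y=\sum_i\varphi_ia_i$ with $a_i\in\mathbb R^n$. The product rule for $A$ reads
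$$(s_i+s_j)(\varphi_i\varphi_j)(u)=\big((2I+A)(\varphi_i\varphi_j)\big)(u)+\sum_vr(u,v)\,\nabla_{uv}\varphi_i\,\nabla_{uv}\varphi_j .$$
Insert this in $\langle My,f\rangle=\sum_{i,j}s_j^{2\gamma}\sum_u\nu(u)(\varphi_i\varphi_j)(u)\,a_j^TM_ua_i$. Use the self-adjointness of $A$ and the identity $(s_i+s_j)^{-1}=\int_0^\infty e^{-t(s_i+s_j)}dt$. We obtain $\langle My,f\rangle=I_1+I_2$, where
$$I_1=\int_0^\infty\big\langle(2M+AM)\,e^{-tB}y,\ B^{2\gamma}e^{-tB}y\big\rangle\,dt,$$
$$I_2=\sum_{u,v}\nu(u)r(u,v)\sum_{i,j}\frac{s_j^{2\gamma}}{s_i+s_j}\,\nabla_{uv}\varphi_i\,\nabla_{uv}\varphi_j\ a_j^TM_ua_i .$$
In $I_1$, the bounded matrix function $2M+AM$ acts pointwise. Therefore
$$|I_1|\le C\int_0^\infty e^{-t}t^{-2\gamma}\,dt\le C .$$

For $I_2$ we use a Fourier representation of the kind employed for matrix means in [9]. Put $k(\eta):=1/\cosh\pi(\eta+\mathrm i\gamma)$. Inverting (2.1) at $\sigma=\log(s_j/s_i)$ gives
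$$\frac{s_j^{2\gamma}}{s_i+s_j}=\frac12\int_{\mathbb R}k(\eta)\,s_i^{\gamma-1/2-\mathrm i\eta}\,s_j^{\gamma-1/2+\mathrm i\eta}\,d\eta .$$
With $z_\eta:=B^{\gamma-1/2-\mathrm i\eta}y$, it follows that
$$I_2=\frac12\int_{\mathbb R}k(\eta)\sum_{u,v}\nu(u)r(u,v)\,(\nabla_{uv}z_\eta)^*M_u(\nabla_{uv}z_\eta)\,d\eta .\tag{4.5}$$
Explicitly,
$$k(\eta)=\frac{\cosh\pi\eta\,\cos\pi\gamma-\mathrm i\sinh\pi\eta\,\sin\pi\gamma}{\cosh^2\pi\eta-\sin^2\pi\gamma}.$$
Hence $\operatorname{Re}k>0$, $\int\operatorname{Re}k=1$ and $\int|\operatorname{Im}k|=\frac2\pi\operatorname{artanh}(\sin\pi\gamma)$.

For $z\in\mathbb C^n$, the number $z^*M_uz$ has real part at least $\|z\|^2$ and modulus at most $\kappa\|z\|^2$. Its imaginary part is thus at most $\tau\|z\|^2$ in absolute value, and
$$\operatorname{Re}\big(k(\eta)\,z^*M_uz\big)\ge\big(\operatorname{Re}k(\eta)-\tau|\operatorname{Im}k(\eta)|\big)\|z\|^2 .$$
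The factor on the right may be negative for some $\eta$. However, the energy
$$\langle z_\eta,Az_\eta\rangle=\sum_i(s_i-1)s_i^{2\gamma-1}\|a_i\|^2\ge\mathcal E-1$$
does not depend on $\eta$, so only the integral of that factor matters. This integral is $\Delta(\gamma)>0$. Taking real parts in (4.5) gives $I_2\ge\Delta(\gamma)(\mathcal E-1)$. Together with (4.4) and the bound on $I_1$, this proves $\mathcal E\le C$. □

For nonlinear criteria the same estimate holds on a smaller range. Put
$$\underline\gamma_\kappa:=\frac1\pi\arccos(1-\kappa^{-2}).$$

**Lemma 4.2.** *If $\mathcal C=\mathcal M_\kappa$ and $0<\gamma<\underline\gamma_\kappa$, then $\langle y,A^{2\gamma}y\rangle\le C$.*

*Proof.* Let $(u_t)_{t\in\mathbb R}$ be the stationary chain with law $\nu$ and rates $r$. Take an independent Poisson clock of rate one. Define a stationary process $\ell_t\in\Lambda_{u_t}$ by resetting it to $\lambda^0_{u_t}$ at each ring and applying $\Pi_{vu}$ at each jump from $v$ to $u$.

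Condition on $u_0=u$ and look backward in time. By reversibility, the most recent event is a ring or a jump from $v$, with probabilities proportional to $1$ and $r(u,v)$. In the second case, the earlier history has the law of the past given $u_0=v$. So the vectors $\mathbb E[\ell_0\mid u_0=u]$ solve (4.2), and they equal $\lambda_u$.

Put $\widetilde G_t:=\Phi_{u_t}\ell_t$. Summing over jumps and rings gives $\mathbb E\|\widetilde G_t-\widetilde G_0\|_\infty\le(2\kappa+3)t$ for $t>0$. Since the class is bounded,
$$\mathbb E\|\widetilde G_t-\widetilde G_0\|_\infty^2\le C\min\{t,1\}.\tag{4.6}$$
Define
$$\zeta_t:=y(u_t)-\kappa^{-2}\widetilde G_t(y(u_t)),\qquad\bar\zeta(u):=\mathbb E[\zeta_0\mid u_0=u]=y(u)-\kappa^{-2}G_u(y(u)).$$
Then $y(u)=\operatorname{Proj}_S\bar\zeta(u)$.

For a stationary process $V$ with $\mathbb E[V_t^TV_0]=\int e^{\mathrm i\omega t}d\mu_V(\omega)$, put
$$[V]^2:=\int|\omega|^{2\gamma}d\mu_V(\omega)=c\int_0^\infty\mathbb E\|V_t-V_0\|^2\,t^{-1-2\gamma}\,dt,$$
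where $c>0$ depends only on $\gamma$. An eigenfunction of $A$ with eigenvalue $s>0$ has covariance $e^{-s|t|}$. Its spectral measure is a Cauchy law, whose absolute moment of order $2\gamma$ is $s^{2\gamma}/\cos\pi\gamma$. Hence every function $g$ on $X$ satisfies
$$\langle g,A^{2\gamma}g\rangle=\cos(\pi\gamma)\,[g(u_\cdot)]^2.\tag{4.7}$$

For $G\in\mathcal M_\kappa$, the map $I-\kappa^{-2}G$ is Lipschitz with constant $\rho:=\sqrt{1-\kappa^{-2}}$. By (4.6) and Minkowski's inequality,
$$[\zeta]\le\rho\,[y(u_\cdot)]+C.\tag{4.8}$$

The Markov property and reversibility give $\mathbb E[\zeta_{-t}\mid u_0]=(e^{-tA}\bar\zeta)(u_0)$. By (2.2),
$$(A^\gamma\bar\zeta)(u_0)=\mathbb E\Big[c_\gamma\int_0^\infty(\zeta_0-\zeta_{-t})\,t^{-1-\gamma}\,dt\ \Big|\ u_0\Big].$$
The integral converges in $L^2$, because $\mathbb E\|\zeta_0-\zeta_{-t}\|^2=O(\min\{t,1\})$. By (2.2) with $z=\mathrm i\omega$, the variable being conditioned has $L^2$ norm $[\zeta]$. Thus $\langle\bar\zeta,A^{2\gamma}\bar\zeta\rangle\le[\zeta]^2$.

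Since $\operatorname{Proj}_S$ is nonexpansive, (4.7) and (4.8) now yield
$$\sqrt{\cos\pi\gamma}\;[y(u_\cdot)]\le\sqrt{\cos\pi\gamma}\;[\bar\zeta(u_\cdot)]\le[\zeta]\le\rho\,[y(u_\cdot)]+C .$$
All terms are finite, and $\cos\pi\gamma>\rho^2$ by assumption. The lemma follows from (4.7). □

It remains to pass from averages to a bound for every pair of problems. Solution sets need not be convex, so selections obtained from different chains cannot simply be averaged. We instead find a chain that is concentrated on the worst pairs of its own selection.

**Theorem 4.3.** *For every $0<\gamma<\gamma_\kappa$ there is an exact, weight-free, $\gamma$-stable model on $\mathcal A_\kappa$. For every $0<\gamma<\underline\gamma_\kappa$ there is one on $\mathcal M_\kappa$. These models depend on $F$ only through $\operatorname{conv}\{F_1,\dots,F_m\}$.*

*Proof.* Choose $\beta$ strictly between $\gamma$ and the relevant threshold. Let $X$ be a finite set of polytopes, and choose an integer $L\ge1$ such that distinct members are at distance at least $2^{-L}$. For $1\le l\le L$, let $\Omega_l$ be the set of symmetric probability measures on
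$$E_l:=\{(u,v)\in X^2:d_H(u,v)\le2^{-l}\}.$$

Take $w=(w_l)\in\prod_l\Omega_l$. Let $\nu_l$ be the marginal of $w_l$, and put $\alpha_l:=1/(2l^2)$, so that $\sum_l\alpha_l<1$. Define
$$\nu(u):=\sum_l\alpha_l\nu_l(u)+\frac{1-\sum_l\alpha_l}{|X|},\qquad r_l(u,v):=\frac{2^l\alpha_lw_l(u,v)}{\nu(u)}\quad(u\ne v).$$
The rates $r:=\sum_lr_l$ satisfy (4.1). The resulting selection $y_w$ depends continuously on $w$.

Let $A_l$ be the operator associated with $r_l$. The total rate of $r_l$ at each point is at most $2^l$, so $0\preceq A_l\preceq2^{l+1}I$. Since $A\succeq A_l$, the Löwner–Heinz theorem gives
$$A^{2\beta}\succeq A_l^{2\beta}\succeq2^{(l+1)(2\beta-1)}A_l .$$
Moreover, $\langle y_w,A_ly_w\rangle=2^{l-1}\alpha_l\sum_{u,v}w_l(u,v)\|\nabla_{uv}y_w\|^2$. Lemma 4.1 or Lemma 4.2 therefore gives
$$\sum_{u,v}w_l(u,v)\|\nabla_{uv}y_w\|^2\le Cl^22^{-2\beta l}\le C'2^{-2\gamma l}.\tag{4.9}$$

Assign to $w$ the set of all $w'\in\prod_l\Omega_l$ such that each $w'_l$ is supported on the pairs maximizing $\|\nabla_{uv}y_w\|$ over $E_l$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $w$. At that point, the left side of (4.9) is the maximum over $E_l$.

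For distinct $u,v$ with $d_H(u,v)\le1/2$, choose $l\le L$ with $2^{-l-1}<d_H(u,v)\le2^{-l}$. For more distant pairs, use $\operatorname{diam}S\le2$. We conclude that
$$\|y_w(u)-y_w(v)\|\le C\,d_H(u,v)^\gamma,\qquad\forall u,v\in X,\tag{4.10}$$
with $C$ independent of $X$, $n$ and $S$.

Finally, consider the product, over all polytopes $u$, of the nonempty compact sets $\{x_S(G):G\in u\}$. The inequalities (4.10) define closed subsets of this product with the finite intersection property. By Tychonoff's theorem, some selection $y$ satisfies all of them. Put
$$\Psi(F,S):=y(\operatorname{conv}\{F_1,\dots,F_m\}).$$
This model is weight-free, and it is exact by Theorem 2.1. It is $\gamma$-stable because the Hausdorff distance of two hulls is at most $\max_j\|F_j-F'_j\|_\infty$. □

**Corollary 4.4.** *The supremum of the stability exponents of exact weight-free models on $\mathcal A_\kappa$ is $\gamma_\kappa$. On $\mathcal M_\kappa$ it lies in $[\underline\gamma_\kappa,\gamma_\kappa]$. As $\kappa\to\infty$,*
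$$\kappa\underline\gamma_\kappa\to\frac{\sqrt2}\pi=0.450\ldots,\qquad\kappa\gamma_\kappa\to\frac12 .$$

*Proof.* Combine Theorems 3.2 and 4.3, noting that a model on $\mathcal M_\kappa$ restricts to one on $\mathcal A_\kappa$. The limits follow from Taylor expansion. □

For $\kappa>1$, we do not decide whether the endpoint $\gamma_\kappa$ is attained, nor where the nonlinear exponent lies within its interval.

## 5. Weight-free expected value model

We now let the criteria $F_j(\cdot,\xi)$ depend measurably on a random variable $\xi$, under the following assumptions.

(A1) Each $F_j(\cdot,\xi)$ is affine, and $\bar F_j:=\mathbb E[F_j(\cdot,\xi)]$ belongs to $\mathcal A_\kappa$.

(A2) Almost surely, $\|F_j(\cdot,\xi)-\bar F_j\|_\infty\le2$ for every $j$.

Such data are uniformly bounded and Lipschitz, so they meet the integrability and moment generating function conditions of [19].

As in the expected value approach [8], an exact weight-free model $\Psi$ defines the target $x^*:=\Psi(\bar F,S)$, which solves the mean VVI. Unlike the expected residual solution of [19], this target depends only on the mean criteria.

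An *estimator* $x_N$ is a measurable function of $N$ independent samples $F(\cdot,\xi^1),\dots,F(\cdot,\xi^N)$, with $S$ known. It is *consistent* if $x_N\to x^*$ in probability for every problem satisfying (A1) and (A2). The next theorem identifies the critical power of $\varepsilon$ in the exponential rate.

**Theorem 5.1.** *Let $\kappa\ge1$ and $p_\kappa:=2/\gamma_\kappa$.*

(i) *If $p>p_\kappa$, there are an exact weight-free model on $\mathcal A_\kappa$, an estimator and a constant $c=c(\kappa,p)>0$ such that, under* (A1) *and* (A2),
$$\operatorname{Prob}\{\|x_N-x^*\|\ge\varepsilon\}\le C(n,m)\,e^{-cN\varepsilon^p},\qquad\forall\varepsilon>0,\ N\ge1 .$$

(ii) *Let $0<p<p_\kappa$ and $c>0$. For every exact weight-free model on $\mathcal A_\kappa$, there are $\varepsilon>0$ and a two-scenario problem satisfying* (A1) *and* (A2) *on which every consistent estimator has*
$$\operatorname{Prob}\{\|x_N-x^*\|\ge\varepsilon\}\ge e^{-cN\varepsilon^p}$$
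*for all sufficiently large $N$.*

*Proof.* (i) Take the model of Theorem 4.3 with $\gamma=2/p$. Let $\widetilde F_j$ be the sample average of the $j$-th criterion. Let $\widehat F_j$ be a measurably chosen nearest point to it in the compact set $\mathcal A_\kappa$, and put $x_N:=\Psi(\widehat F,S)$. Then $\|\widehat F_j-\bar F_j\|_\infty\le2\|\widetilde F_j-\bar F_j\|_\infty$.

On the finite-dimensional space of affine maps, choose finitely many linear functionals of norm one whose maximum is at least $\frac12\|\cdot\|_\infty$. If $\|x_N-x^*\|\ge\varepsilon$, stability shows that one of these functionals is at least $c'\varepsilon^{p/2}$ on some $\widetilde F_j-\bar F_j$. Here $c'>0$ depends only on $\kappa$ and $p$. By (A2) and Hoeffding's inequality, each such event has probability at most $\exp(-Nc'^2\varepsilon^p/8)$. A union bound proves (i).

(ii) Since $2/p>\gamma_\kappa$, Theorem 3.2 shows that the ratio
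$$\frac{\|\Psi(F,\mathbb B^n)-\Psi(F',\mathbb B^n)\|}{\delta^{2/p}},\qquad\delta:=\max_j\|F_j-F_j'\|_\infty>0,$$
is unbounded over all $n,m,F,F'$. Its numerator is at most $2$. We can therefore choose $F,F'$ with $\delta<1$ whose selected points are more than $2\varepsilon$ apart, where $\varepsilon:=(2\delta^2/c)^{1/p}$. Define
$$F_j(\cdot,\xi):=F_j+\frac\xi\delta(F'_j-F_j),\qquad\xi\in\{-1,1\}.$$
Let $\xi$ have mean $0$ under $\mathbb P$ and mean $\delta$ under $\mathbb P'$. Both problems satisfy (A1) and (A2), with mean criteria $F$ and $F'$, respectively. For one sample, the Kullback–Leibler divergence of $\mathbb P'$ from $\mathbb P$ is at most $\delta^2$.

Let $E_N:=\{\|x_N-\Psi(F,\mathbb B^n)\|\ge\varepsilon\}$. Consistency gives $\mathbb P'(E_N)\to1$. By the data processing inequality,
$$\mathbb P'(E_N)\log\frac1{\mathbb P(E_N)}\le N\delta^2+\log2 .$$
Hence $\mathbb P(E_N)\ge e^{-2N\delta^2}=e^{-cN\varepsilon^p}$ for all large $N$. □

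Since $c$ is arbitrary in (ii), no prefactor depending on $\varepsilon$, $n$ and $m$ can restore a power below $p_\kappa$. We have $p_1=4$, $p_2\approx7.82$ and $p_\kappa\sim4\kappa$. Thus, for every $\kappa>1$, no exact weight-free expected value model has a dimension-free exponent of order $\varepsilon^4$.
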